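# Minimax Round Complexity of Over-the-Air Zeroth-Order Optimization for Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order federated learning trains a shared model from loss values alone, and over-the-air computation lets all devices upload on one wireless channel. Fang et al. combined the two and showed that their algorithm keeps its noise-free rate when the signal-to-noise ratio (SNR) is high enough. We ask how low the SNR can be when both the algorithm and the transceiver may be chosen freely. For smooth non-convex losses and non-i.i.d. data, we determine the minimax number of communication rounds at every SNR, up to a squared logarithm. The lower bound covers arbitrary nonlinear codes with noiseless feedback and holds from polylogarithmic dimension on. With many devices there are three regimes, in which the number of rounds scales as $\mathrm{SNR}^0$, $\mathrm{SNR}^{-1/2}$ and $\mathrm{SNR}^{-1}$. The middle regime exists only when a device cannot afford a full gradient in one round. It reflects a tradeoff between computation and energy: to reach gradient norm $\epsilon$ in dimension $d$, the number of function evaluations times the transmit energy must be of order at least $d^2/\epsilon^4$.

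## I. Introduction

In federated learning, edge devices train one model while keeping their data. In tasks such as black-box attacks and hyperparameter tuning, a device can evaluate its loss but cannot differentiate it. When the devices share a radio channel, over-the-air computation (AirComp) lets the server receive the sum of their signals at once, corrupted by noise.

Fang et al. [1] joined these ingredients in the AirComp-assisted FedZO algorithm. Their Corollary 3 retains the noise-free rate when $8\tilde M\gamma\ge NH$. Here $\gamma$ is the receive SNR of one device, $H$ is the number of local steps, and $\tilde M\le N$ is the smallest number of the $N$ devices scheduled in a round. This sufficient condition requires $\gamma\ge H/8$.

There are reasons to think that much less suffices. A zeroth-order estimate is already very noisy, so receiver noise may go unnoticed. Signals that agree also add in amplitude, which gives a power gain of up to $N^2$. On the other hand, devices that probe only a few directions hold nearly unrelated estimates, and their signals do not agree. We therefore ask: *at what SNR does the channel begin to slow down zeroth-order federated learning, and how much does it cost below that point?*

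### A. Main Contributions

Let each device make $b$ evaluations per round. Let $L$ be the smoothness, $\Delta$ the initial gap, $\sigma_g$ the sampling noise, $\sigma_h$ the heterogeneity, and $\epsilon$ the target gradient norm. Put

$$K=\frac{L\Delta}{\epsilon^2},\qquad \tau_g=\frac{\sigma_g}{\epsilon},\qquad \tau_h=\frac{\sigma_h}{\epsilon}.$$

Under condition (4) below, we show that the minimax number of rounds is $K\Phi$ up to a factor $O(\log^2K)$, where

$$\Phi=1+\frac{d\,\big(\tau_g+\min\{\tau_h,\sqrt N\}\big)}{Nb}+\frac1N\sqrt{\frac{d}{b\gamma}}+\frac{\min\{\tau_h,N\}}{N^2\gamma}.\tag{1}$$

The first two terms describe a perfect channel, and we need them to locate the SNR threshold. Our subject is the last two.

- We give an algorithm with a linear transceiver that attains (1). It transmits gradient differences arranged in a binary tree, so that $\sigma_g$ appears in neither channel term.
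- We prove a matching lower bound for all algorithms and transceivers. The main step compares any low-energy protocol with one in which only a small subset of the devices is heard.
- We deduce that, with many devices, the critical SNR is of order $b\epsilon^2/(d(\sigma_g+\sigma_h)^2)$ up to logarithms. We also obtain a tradeoff between evaluations and energy that does not depend on $N$.

### B. Related Works

Communication-efficient and wireless zeroth-order methods were developed further in [2]–[4]. The transceiver of [1] follows the first-order scheme of [5]. These works analyze particular algorithms.

Among converse results, Jha et al. [6] treat convex first-order optimization over a point-to-point Gaussian channel, and Lee et al. [7] treat statistical estimation over a multiple-access channel. The closest precursor of our tradeoff is Gastpar's solution of the Gaussian sensor network [8], where sensing quality and transmit power multiply at low power. There the observations are fixed in advance. Here the devices choose their measurements adaptively, with feedback, and must solve a long sequence of estimation problems. We know of no earlier minimax result for non-convex optimization over a multiple-access channel.

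Lower bounds for stationary points were proved for first-order oracles in [9], [10] and recently for function values in [11], [12]. From [9], [10] we take the idea of hidden directions that must be discovered in order. From [10] we also take the rescaling that trades noise against smoothness. Nested constructions give noiseless lower bounds in fixed dimension in [13]. Our hard instance is nested too, and we verify it in full. Our proof also uses Maurey's sampling argument [14] and the method of mixtures [15].

The algorithm builds on SPIDER [16], its coordinatewise zeroth-order version [17], and nested variance reduction [18]. A tree of gradient differences was used for differential privacy in [19]. One of our two uploading modes is the feedback refinement of Schalkwijk and Kailath [20].

### C. Organization

Section II gives the model and the algorithm, and Section III states its guarantee. Section IV states the lower bound and its consequences. Section V concludes. Proofs are in the Appendix.

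**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis. The letters $c,C$ denote positive absolute constants that may change from line to line. For a function $h$, we write $\nabla^\mu h(x)=\sum_{l}\mu^{-1}\big(h(x+\mu\mathbf e_l)-h(x)\big)\mathbf e_l$.

## II. Over-the-Air Federated Zeroth-Order Optimization

### A. Problem Formulation

A server and $N$ devices seek a stationary point of

$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi),\qquad x\in\mathbb R^d.$$

A *protocol* runs for $T$ rounds, each with three phases.

- *Evaluation:* Device $i$ makes up to $b$ adaptive evaluations $F_i(x,\xi)$, on fresh or previously drawn samples. It sees a sample only through these values.
- *Uploading:* Device $i$ sends a vector $X_i^t\in\mathbb R^d$, which may be any function of what it has seen. The server receives
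$$Y^t=\sum_{i=1}^NX_i^t+Z^t,\qquad Z^t\sim\mathcal N(0,I_d),\qquad\text{subject to }\ \mathbb E\|X_i^t\|^2\le d\gamma.\tag{2}$$
- *Dissemination:* The server broadcasts $Y^t$ without error.

Private and shared randomness are allowed. At the end the server outputs a point $\hat x$.

FedZO with batch sizes $b_1,b_2$ uses $b=Hb_1(b_2+1)$ evaluations per round. Channel (2) is the real-valued version of the channel in [1] after the gains are equalized. Unlike [1], we do not model fading or scheduling, and we constrain power in expectation, as in [5]. We also exclude the error-free upload of update norms used in [1], since one exact real number could carry unlimited information.

### B. Preliminaries on Estimation and Aggregation

Suppose device $i$ can compute any coordinate of a vector $W_i(\xi)$ with at most four evaluations. Let $w_i=\mathbb E_\xi W_i(\xi)$. The routine $\mathrm{Avg}(W;\alpha,\beta,\rho)$ estimates $\bar w=\frac1N\sum_iw_i$ to accuracy $\rho$. Its parameters $\alpha,\beta\ge1$ bound the standard deviation and the mean of $W_i$ in units of $\rho$.

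*Probing.* Let $q$ be the least integer, or the least multiple of $d$ if $\beta^2>N$, such that

$$q\ge\frac{2d}{N}\big(\alpha^2+\min\{\beta^2,N\}\big)+\frac{\alpha+\beta}{N}\sqrt{\frac{db}{\gamma}}.\tag{3}$$

Each device independently takes $q$ cyclically consecutive coordinates $l_1,\dots,l_q$ with a uniformly random start. It draws $q$ fresh samples and, during $\lceil4q/b\rceil$ silent rounds, computes

$$a_i=\frac dq\sum_{r=1}^q[W_i(\xi_r)]_{l_r}\mathbf e_{l_r}.$$

The devices then use whichever of the following modes takes fewer rounds.

*Superposition.* Put $A^2=(\beta^2+d(\alpha^2+\beta^2)/q)\rho^2$. Each device sends $\sqrt{d\gamma}\,a_i/A$ in each of $\lceil2A^2/(N^2\gamma\rho^2)\rceil$ rounds. The server averages the received vectors and multiplies by $A/(N\sqrt{d\gamma})$.

*Separation.* Put $A^2=(\beta^2+N/2)\rho^2$, and let $N'$ be the least power of two that is at least $\max\{N,2/\gamma\}$. Over a block of $N'$ rounds, device $i$ sends $\sqrt{d\gamma}\,a_i/A$ times the signs in row $i$ of a Hadamard matrix. The server recovers each $a_i$ plus a Gaussian error, which the device learns from the broadcast. In the next block the device sends this error, with $A^2$ halved, and the server corrects its estimate. After $\lceil\log_2(1+2\beta^2)\rceil$ blocks the server averages its $N$ estimates.

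### C. TreeZO Algorithm

The server keeps a gradient estimate $g^k$ at each iterate $x^k$. For $k\ge1$, the *level* of $k$ is the largest $j$ such that $2^j$ divides $k$, and its *parent* is $\pi(k)=k-2^j$.

> **Algorithm 1: TreeZO**
>
> **Input:** step length $\eta$, difference step $\mu$, accuracy $\rho$, depth $J$, parameters $(\alpha_j,\beta_j)_{j=0}^J$.
>
> 1. Set $x^0=0$ and $g^0=0$.
> 2. For $r=J+1,J,\dots,0$: take $W_i(\xi)=\nabla^\mu F_i(0,\xi)-g^0$ and add $\mathrm{Avg}(W;\alpha_J,\beta_J,2^r\rho)$ to $g^0$.
> 3. For $k=1,\dots,2^J-1$, with $j$ the level of $k$:
>    - set $x^k=x^{k-1}-\eta\,g^{k-1}/\|g^{k-1}\|$;
>    - take $W_i(\xi)=\nabla^\mu F_i(x^k,\xi)-\nabla^\mu F_i(x^{\pi(k)},\xi)-(g^{k-1}-g^{\pi(k)})$;
>    - set $g^k=g^{k-1}+\mathrm{Avg}(W;\alpha_j,\beta_j,\rho)$.
> 4. Output a uniformly random point among $x^0,\dots,x^{2^J-1}$.

An error passes only from a parent to its child, so at most $J+1$ errors accumulate. Subtracting $g^{k-1}-g^{\pi(k)}$ keeps the devices from spending power on what the server can already predict. The channel noise makes every $g^k$ nonzero almost surely.

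## III. Convergence Analysis for TreeZO

We use the assumptions of [1] with $c_g=1$ and $c_h=0$.

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Every $F_i(\cdot,\xi)$ has an $L$-Lipschitz gradient.

**Assumption 3.** $\mathbb E_\xi\|\nabla F_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma_g^2$ for all $i$ and $x$.

**Assumption 4.** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_h$ for all $i$ and $x$.

A protocol *succeeds* if, on every instance satisfying these assumptions, it obeys (2) and achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. Let $T^\star$ be the least number of rounds of a successful protocol. Throughout, we assume that for a large absolute constant $C_0$,

$$N\ge C_0,\qquad\tau_h\ge C_0,\qquad K\ge C_0(\tau_g+\tau_h),\qquad d\ge C_0\log^2\!\big(KNb(1+1/\gamma)\big).\tag{4}$$

The middle two conditions hold for all small $\epsilon$ when $\sigma_h>0$.

**Theorem 1.** *Let $\delta=\epsilon/8$, and choose $J$ with $16K\le2^J<32K$. Set $\eta=\delta/L$, $\mu=\eta/\sqrt d$, $\rho=\delta/\sqrt{J+1}$, and*

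$$\alpha_j=22\sqrt{J+1}\,\min\{2^j,1+\tau_g\},\qquad\beta_j=22\sqrt{J+1}\,\min\{2^j,\tau_h\}.$$

*Then TreeZO succeeds within $CK\Phi\log^2K$ rounds.*

*Proof:* See Appendix A.

**Remark 1.** The square root in (1) comes from probing first and then repeating one message. Probing for $R$ rounds divides the noise power in the message by $R$, so the message can be amplified more. Repeating it for $R$ rounds divides the receiver noise by $R$ again. The channel cost due to this noise is therefore linear in the length of a difference, and each level of the tree contributes at most the same total.

## IV. Lower Bound for Arbitrary Transceivers

### A. Minimax Round Complexity

**Theorem 2.** *Under (4), $T^\star\ge cK\Phi$. The bound also holds if each round has any number of channel uses and (2) is relaxed to $\sum_t\mathbb E\|X_i^t\|^2\le Td\gamma$ for each $i$.*

*Proof:* See Appendix B.

The hard instance hides a sequence of random vectors that must be found one after another. Suppose the devices spend energy $\mathcal E$ while looking for one of them. Silence all but a random fraction $p$ of the devices, and amplify the others by $1/p$. Whatever the code, this changes the law of the execution by at most $\mathcal E/(2p)$ in Kullback–Leibler (KL) divergence, on average. For $p$ of order $\mathcal E/d$, such a change cannot turn an event of probability $e^{-cd}$ into a likely one. Hence a fraction $\mathcal E/d$ of the devices must already have measured enough to find the vector.

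### B. Critical SNR and the Evaluation–Energy Tradeoff

**Corollary 1.** *Let $\tau=\tau_g+\tau_h$, and suppose also that $\tau\tau_h\le N\le d\tau/b$. Put*

$$\gamma_1=\frac{b}{d\tau^2},\qquad\gamma_2=\frac{b\tau_h^2}{dN^2}\le\gamma_1.$$

*Then $T^\star$ is given by Table I, up to a factor $O(\log^2K)$.*

**Table I.** Minimax number of rounds.

| SNR | Rounds |
|---|---|
| $\gamma\ge\gamma_1$ | $\dfrac{dL\Delta(\sigma_g+\sigma_h)}{Nb\,\epsilon^3}$ |
| $\gamma_2\le\gamma\le\gamma_1$ | $\dfrac{L\Delta}{N\epsilon^2}\sqrt{\dfrac{d}{b\gamma}}$ |
| $\gamma\le\gamma_2$ | $\dfrac{L\Delta\,\sigma_h}{N^2\gamma\,\epsilon^3}$ |

*Proof:* Here $\tau_h\le\sqrt N$, so the second term of (1) equals $d\tau/(Nb)\ge1$. The third term exceeds the second exactly when $\gamma<\gamma_1$. The fourth exceeds the third exactly when $\gamma<\gamma_2$. ∎

**Corollary 2.** *For every successful protocol, the evaluation budget $Q=NTb$ and the energy budget $\mathcal E=NTd\gamma$ satisfy*

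$$Q\,\mathcal E\ge c\,\Big(\frac{dL\Delta}{\epsilon^2}\Big)^2.$$

*In the middle regime of Corollary 1, TreeZO attains this up to a factor $O(\log^4K)$.*

*Proof:* We have $Q\mathcal E=T^2N^2bd\gamma$. Apply Theorems 1 and 2 with the third term of (1). ∎

**Remark 2.** The sufficient condition of [1] does not relax as $d$ grows or $\epsilon$ shrinks, whereas $\gamma_1$ falls like $\epsilon^2/d$. For any $N$ allowed by (4), an SNR of $b/\big(d(\tau_g+\min\{\tau_h,\sqrt N\})\big)$ already makes both channel terms at most the second term of (1).

**Remark 3.** If $b\ge d$, the third term of (1) is at most $1+1/(N^2\gamma)$ and can be dropped. The square-root regime is thus specific to devices that see less than one gradient per round.

## V. Conclusion

We determined the round complexity of over-the-air zeroth-order federated learning at every SNR, up to a factor $\log^2K$. With many devices the channel costs nothing in order, up to logarithms, until the SNR falls to $b\epsilon^2/(d(\sigma_g+\sigma_h)^2)$. Below that point extra evaluations can replace transmit energy, until heterogeneity limits the agreement among devices. We have not determined the exact logarithmic factor, and our upper bound does not cover a peak power constraint or random fading.

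## Appendix

Theorem 1 rests on Lemma 1, and Theorem 2 on Lemmas 2–4. The lemmas are proved in Appendix C. We write $\chi=N^{-1}\sqrt{d/(b\gamma)}$ for the third term of (1).

### A. Proof of Theorem 1

**Lemma 1.** *Suppose the maps $W_i(\cdot)$ are determined by the instance and the history. Suppose that $\mathbb E\|W_i(\xi)-w_i\|^2\le\alpha^2\rho^2$ and $\mathbb E\|w_i\|^2\le\beta^2\rho^2$ for all $i$, where the expectations include the history. Then $\mathrm{Avg}$ obeys (2). Its output has conditional mean $\bar w$ and mean squared error at most $\rho^2$. It uses at most*

$$C\Big[1+\frac{d(\alpha^2+\min\{\beta^2,N\})}{Nb}+(\alpha+\beta)\chi+\min\Big\{\frac{\beta^2}{N^2\gamma},\Big(N+\frac1\gamma\Big)\log(2\beta)\Big\}\Big]\tag{5}$$

*rounds.*

Write $\|\cdot\|_{L^2}$ for the root mean square, and let $\mathrm{err}_k=g^k-\nabla^\mu f(x^k)$. Every $L$-smooth function $h$ satisfies $\|\nabla^\mu h-\nabla h\|\le\sqrt dL\mu/2=\delta/2$.

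*Initialization.* We have $\|\nabla^\mu f(0)\|\le\sqrt{2L\Delta}+\delta\le2^{J+2}\rho$. Suppose the error is at most $2^{r+1}\rho$ in $L^2$ before the call with index $r$. Since $2^J\ge\max\{1+\tau_g,\tau_h\}$,

$$\|W_i-w_i\|_{L^2}\le\sigma_g+\delta\le\alpha_J2^r\rho,\qquad\|w_i\|_{L^2}\le\sigma_h+\delta+2^{r+1}\rho\le\beta_J2^r\rho.$$

By Lemma 1 the error becomes at most $2^r\rho$. Hence $\|\mathrm{err}_0\|_{L^2}\le\rho$.

*Induction.* We claim that $\mathbb E\|\mathrm{err}_k\|^2\le(1+|k|)\rho^2\le\delta^2$, where $|k|$ is the number of ones in the binary expansion of $k$. Let $k$ have level $j$, so that $\|x^k-x^{\pi(k)}\|\le2^j\eta$. Assumptions 2–4 give

$$\|W_i-w_i\|_{L^2}\le\min\{2^j\delta,2\sigma_g\}+\delta,\qquad\|w_i-\bar w\|\le\min\{2^{j+1}\delta,2\sigma_h\}+2\delta.$$

Moreover,

$$\bar w=\nabla^\mu f(x^k)-\nabla^\mu f(x^{k-1})-\mathrm{err}_{k-1}+\mathrm{err}_{\pi(k)},$$

so $\|\bar w\|_{L^2}\le4\delta$. As $\sigma_g=8\tau_g\delta$ and $\sigma_h=8\tau_h\delta$, Lemma 1 applies with $\alpha_j,\beta_j$. If $\hat w$ is the output of the call, then $\mathrm{err}_k=\mathrm{err}_{\pi(k)}+(\hat w-\bar w)$. The two terms are orthogonal in $L^2$, and $|\pi(k)|=|k|-1$. The claim follows.

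*Descent.* By smoothness, a normalized step satisfies

$$f(x^{k+1})\le f(x^k)-\eta\|\nabla f(x^k)\|+2\eta\|g^k-\nabla f(x^k)\|+L\eta^2/2.$$

Define $x^{2^J}$ by one more step and sum over $k<2^J$. This gives

$$\mathbb E\|\nabla f(\hat x)\|\le\frac{L\Delta}{2^J\delta}+3\delta+\frac\delta2\le\frac\epsilon2+\frac{7\epsilon}{16}<\epsilon.$$

*Rounds.* We show that a call with parameters $\alpha_j,\beta_j$ takes at most $CJ2^j\Phi$ rounds. For the first three terms of (5) this follows from $\min\{2^j,y\}^2\le2^jy$. For the last term there are two cases.

- If $\min\{2^j,\tau_h\}\le N$, then $\beta_j^2\le CJ2^j\min\{\tau_h,N\}$.
- Otherwise $N<2^j$ and $N<\tau_h$, so $(N+1/\gamma)\log(2\beta_j)\le CJ2^j(1+1/(N\gamma))\le CJ2^j\Phi$.

There are $2^{J-j-1}$ calls at each level $j<J$, and $J+2$ initial calls. The total is at most $CJ^22^J\Phi\le CK\Phi\log^2K$. ∎

### B. Proof of Theorem 2

#### 1) A landscape with hidden keys

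Fix $\ell\ge1$ and put $S=2^\ell$, $n'=\lfloor d/(4\ell)\rfloor$ and $n=d-2\ell n'\ge d/2$. Write

$$x=(z,y_1,y_1',\dots,y_\ell,y_\ell'),\qquad z\in\mathbb R^n,\quad y_j,y_j'\in\mathbb R^{n'},$$

and let $\lambda_j=(3/2)^j$.

The landscape depends on an ordered list of *keys*. The list contains $S$ *leaf keys* $v_1,\dots,v_S\in\mathbb R^n$, in this order, interleaved with $2(S-1)$ unit vectors in $\mathbb R^{n'}$. The last key is one of the unit vectors. Each unit key $u$ belongs to a block $y\in\{y_j,y_j'\}$. We say that $x$ *hits* $u$ if $\|y/\lambda_j-u\|<3/4$, and that $x$ hits $v_s$ if $\|z-v_s\|<1/2$.

**Lemma 2.** *There are a fixed map $\zeta:\mathbb R^n\to\mathbb R^n$ and smooth functions $\Psi^\circ,\theta_1,\dots,\theta_S$, depending on the keys, with the following properties. Put*

$$\mathcal H[h](x)=\sum_{s=1}^S\theta_s(x)\langle h_s,\zeta(z)\rangle,\qquad\Psi=\Psi^\circ-\mathcal H[v].$$

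*(a) The value, gradient and Hessian of $\mathcal H[h]$ have norm at most $C\max_s\|h_s\|$.*

*(b) If all $\|v_s\|\le2$, then $\Psi$ is $C$-smooth and $\Psi(0)-\inf\Psi\le CS$. Moreover, $\|\nabla\Psi(x)\|\ge1/4$ unless $x$ hits the last key.*

*(c) Suppose $x$ hits none of the keys from $v_s$ on. Then $\theta_{s'}(x)=0$ for $s'>s$, and $\Psi^\circ(x),\theta_1(x),\dots,\theta_s(x)$ are given by formulas involving only $x$ and the keys before $v_s$.*

#### 2) The hard instances

Draw the keys independently, with $v_s\sim\mathcal N(0,I_n/n)$ and the unit keys uniform. Fix an integer $m\le N$ and a number $\nu\ge1$, and put $\kappa=N\nu/m$. A sample is $\xi=(\xi_1,\dots,\xi_S)$, with independent $\xi_s\sim\mathcal N(0,\nu^2I_n/n)$. Define

$$F_i(x,\xi)=\Psi^\circ(x)-\mathbb 1\{i\le m\}\,\frac Nm\,\mathcal H[v+\xi](x).\tag{6}$$

We use two types of instance, where $c_0\le1$ is a small absolute constant.

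- *Stochastic type:* $m=N$ and $\kappa\le c_0\tau_g$. Samples are independent, and any $\xi_s$ of norm above $2\nu$ is replaced by zero. Thus every $f_i$ equals $\Psi$.
- *Heterogeneous type:* $\nu\le c_0\sqrt m$ and $\kappa\le c_0\tau_h$. Each device has a single sample, drawn independently as part of the instance. Thus $f=\Psi-\mathcal H[\bar\xi]$, where $\bar\xi$ is the mean of the samples of devices $1,\dots,m$.

Call an instance *regular* if all $\|v_s\|\le2$. For the heterogeneous type, require also that all $\|\xi_s\|\le2\nu$ and all $\|\bar\xi_s\|\le2\nu/\sqrt m$.

On a regular instance, Lemma 2 shows that each $F_i$ is $C\kappa$-smooth and that $f(0)-\inf f\le CS$. The sampling noise or the heterogeneity, according to the type, is at most $C\kappa$, and the other is zero. For small $c_0$, we also have $\|\nabla f(x)\|\ge1/8$ unless $x$ hits the last key.

Now replace $F_i(x,\xi)$ by $32\epsilon\lambda F_i(x/\lambda,\xi)$, with $\lambda=32C\kappa\epsilon/L$. Take $S$ to be the largest power of two that is at most $cK/\kappa$. By (4), $S\ge2$. For small $c$ and $c_0$, every regular instance then satisfies Assumptions 1–4, and the gradient bound $1/8$ becomes $4\epsilon$. The scaling is known to the protocol, so we continue to work with (6).

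Fix a successful protocol. We may assume $T\le K\Phi$. Let $\Lambda$ be the logarithm in (4). Since $\Phi\le CdK(1+1/\gamma)$, we have $\log(NTbS)\le C(\Lambda+\log d)$. Also $\ell\le2\Lambda$ and $d/\Lambda\ge\max\{C_0\Lambda,\sqrt{C_0}\log d\}$. Hence, for any prescribed $c>0$, a large enough $C_0$ gives

$$NTbS\le e^{cn'}\le e^{cn}.\tag{7}$$

#### 3) Stages

**Lemma 3.** *Let $v\sim\mathcal N(0,I_n/n)$ and $\xi^{(1)},\xi^{(2)},\dots\sim\mathcal N(0,\nu^2I_n/n)$ be independent. A procedure adaptively chooses pairs $(a,u)$ and observes $\langle v+\xi^{(a)},u\rangle$. Call a measurement new if $u$ is outside the span of the vectors used earlier with the same $a$. If the procedure makes at most $n\nu^2/64$ new measurements, its output $z$ satisfies $\mathbb P(\|z-v\|<1/2)\le3e^{-cn}$.*

We define an *ideal execution* of the protocol. It uses the untruncated Gaussian samples and lists the queries of each round device by device. It starts in stage 1 and handles a query in stage $s$ as follows.

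- If the query does not hit $v_s$, it is answered by (6), using the formulas of Lemma 2(c) and $\theta_{s'}=0$ for $s'>s$.
- If it hits $v_s$, the stage ends, and the query is resubmitted in stage $s+1$. The execution stops if stage $S$ ends.

Condition on the protocol's random seeds, the keys before $v_s$, the components $\xi_{s'}$ with $s'<s$ of all samples, and the channel noise before stage $s$. This determines the execution up to the start of stage $s$. The key $v_s$, the components $\xi_s$ and the later channel noise keep their original laws. An answer in stage $s$ is then a known number plus, if $i\le m$, one linear measurement of $v_s+\xi_s$.

For $R>0$, call a stage *short* if it ends after at most $R$ uploading phases, during which devices $1,\dots,m$ spend total energy at most $10mRd\gamma$. Over such a span each device makes at most $q_R$ new measurements, where

$$q_R=(R+1)b\ \ \text{(stochastic type)},\qquad q_R=\min\{(R+1)b,\,n\}\ \ \text{(heterogeneous type)}.$$

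**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Put $M_R=0$ if $R<1$, and $M_R=2\min\{m,C_1m^2R\gamma\}$ otherwise. If*

$$(1+M_R)\,q_R\le n\nu^2/64,\tag{8}$$

*then each stage is short with probability at most $1/10$.*

We now show that (8) implies

$$T\ge RS/4\ge cRK/\kappa.\tag{9}$$

Suppose that $T<RS/4$, and consider four events.

1. The instance is not regular, or one of the first $Tb$ samples of some device is truncated. By Gaussian concentration and (7), this has probability at most $0.01$.
2. In the ideal execution, some query or the output is first submitted in a stage $s$ and hits a key after $v_s$. That key is independent of the execution so far. A fixed point hits a leaf key with probability at most $3e^{-cn}$, by Lemma 3. Hitting a unit key $u$ forces $\langle y/\|y\|,u\rangle>1/2$, which has probability at most $e^{-n'/8}$. By (7), the event has probability at most $0.01$.
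3. The instance is regular and devices $1,\dots,m$ spend more than $10mTd\gamma$ in the real execution. By Markov's inequality, this has probability at most $0.1$.
4. At least $S/2$ stages are short. By Lemma 4 and Markov's inequality, this has probability at most $0.2$.

With probability above $1/2$, none of them occurs. Then the real and ideal executions agree, by Lemma 2(c). A completed stage that is not short exceeds either its limit on uploads or its limit on energy. There are at most $2T/R<S/2$ such stages, so stage $S$ does not end. The output therefore misses the last key, and its scaled gradient norm is at least $4\epsilon$. Hence some regular instance has $\mathbb E\|\nabla f(\hat x)\|\ge2\epsilon$. This contradiction proves (9).

#### 4) Choice of parameters

We obtain each term of (1) from (9).

*First term.* Take the heterogeneous type with $m=N$, $\nu=16$ and $R=1/2$. Then (8) holds because $M_R=0$ and $q_R\le n$. So $T\ge cK$.

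*Second term.* Take $m=N$ and $R=d\nu^2/(768Nb)$. If $R\ge1$, the left side of (8) is at most $6NRb\le n\nu^2/64$, and so $T\ge cKd\nu/(Nb)$. If $R<1$, the same bound follows from $T\ge cK$. Apply this to the heterogeneous type with $\nu=c_0\min\{\tau_h,\sqrt N\}$. If $c_0\tau_g\ge1$, apply it also to the stochastic type with $\nu=c_0\tau_g$. If $c_0\tau_g<1$, the first application covers the whole term.

*Fourth term.* Take the heterogeneous type. If $\tau_h\le\sqrt N$, put $m=N$ and $\nu=c_0\tau_h$. Otherwise put

$$m=\big\lceil\max\{N^2/\tau_h^2,\ (16/c_0)^2\}\big\rceil\le N,\qquad\nu=c_0\sqrt m.$$

In both cases $\nu\ge16$ and $c\min\{\tau_h,N\}\le\kappa\le c_0\tau_h$. Let

$$R=\frac{\nu^2}{256C_1m^2\gamma}=\frac{\kappa^2}{256C_1N^2\gamma}.$$

Then $1+M_R\le\nu^2/64$ and $q_R\le n$, so (8) holds. Hence $T\ge cK\min\{\tau_h,N\}/(N^2\gamma)$.

*Third term.* Take the heterogeneous type with $m=N$, $\nu=16$ and $R=\chi/\sqrt{1+2C_1}$. If $R\ge1$ and $N^2R\gamma\ge1$, then

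$$(1+M_R)q_R\le(1+2C_1)N^2R\gamma\cdot2Rb=2d\le4n=n\nu^2/64,$$

so $T\ge cK\chi$. Otherwise $R\le1+1/(N^2\gamma)$, and the bounds for the first and fourth terms give the same conclusion.

The argument used only the total energy of each device, and neither it nor the proof of Lemma 4 uses the length of the transmitted vectors. This gives the last assertion of the theorem. ∎

### C. Proof of Lemmas

#### 1) Proof of Lemma 1

Condition on the history. The number of times a given coordinate is probed has mean $q/d$. Its variance is at most $q/d$, and is zero if $d$ divides $q$. Hence the $a_i$ are independent, have means $w_i$, and satisfy

$$\mathbb E\|a_i-w_i\|^2\le\frac dq\Big(\mathbb E_\xi\|W_i(\xi)-w_i\|^2+\mathbb 1\{d\nmid q\}\,\|w_i\|^2\Big).$$

Averaged over the history, this is at most $N\rho^2/2$, by (3). So $\frac1N\sum_ia_i$ has mean squared error at most $\rho^2/2$. It also follows that $\mathbb E\|a_i\|^2\le A^2$ in both modes, which gives (2) for the transmissions of $a_i$.

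Superposition over $r$ rounds adds independent centered noise of second moment $A^2/(N^2\gamma r)\le\rho^2/2$. By (3), its length is at most $1+2\beta^2/(N^2\gamma)+2(\alpha+\beta)\chi$.

In separation, the rows of the Hadamard matrix are orthogonal. The errors after a block are therefore independent centered Gaussians of second moment $A^2/(N'\gamma)\le A^2/2$, so the next block obeys (2) too. After the last block each error has second moment at most $N\rho^2/2$, and their average has second moment at most $\rho^2/2$. This mode takes $O((N+1/\gamma)\log(2\beta))$ rounds.

Finally, $q$ is at most one plus twice the right side of (3). The $\lceil4q/b\rceil$ probing rounds are thus covered by the first three terms of (5). ∎

#### 2) Proof of Lemma 2

*Construction.* Fix smooth nonincreasing functions $\psi,\omega,\phi:[0,\infty)\to[0,\infty)$, each constant near zero, such that:

- $\psi=1$ on $[0,1/4]$ and $\psi=0$ on $[1/2,\infty)$;
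- $\omega'\le-2$ on $[1/4,1/2]$ and $\omega=0$ on $[3/4,\infty)$;
- $\phi'\le-2$ on $[1/4,2]$ and $\phi=0$ on $[3,\infty)$.

Let $\zeta(z)=\psi(\|z\|/r_0)\,z$. Its Jacobian is bounded by a constant $C_\psi$ that does not depend on $r_0$. Take $r_0=8C_\psi+12$.

A *node of height $j$* is a pair $(P,G)$ of functions of $z,y_1,y_1',\dots,y_j,y_j'$. A node of height zero has one leaf key $v$ and is given by

$$P=r_0+\langle v,\zeta(z)\rangle,\qquad G=\psi(\|z-v\|).$$

Put $D_0=2r_0$ and $D_j=2D_{j-1}+\lambda_j(2\phi(0)+\omega(0))$. Then $D_j\le C2^j$.

A node of height $j\ge1$ is built from two nodes $A,B$ of height $j-1$ and two unit keys $u,u'$. The nodes $A$ and $B$ have separate keys but share their variables. With $r=\|y_j/\lambda_j-u\|$ and $r'=\|y_j'/\lambda_j-u'\|$, put

$$\begin{aligned}
\tilde P_A&=P_A+\lambda_jG_A\,\phi(r),\\
\tilde P_B&=D_{j-1}+\lambda_j\phi(0)+P_B+\lambda_jG_B\,\phi(r'),\\
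P&=(1-\psi(r))\,\tilde P_A+\psi(r)\,\tilde P_B+\lambda_j\omega(r),\qquad G=\psi(r').
\end{aligned}\tag{10}$$

The keys are ordered as follows: those of $A$, then $u$, then those of $B$, then $u'$. In every node, $G$ vanishes unless the last key of the node is hit.

Let $V_j=\frac12\|z\|^2+\sum_{k\le j}(\|y_k\|^2+\|y_k'\|^2)/(2\lambda_k)$. For a node of height $\ell$, set $\Psi=V_\ell-P$. Let $\theta_s$ be the product of the factors $1-\psi(r)$ or $\psi(r)$ along the path to leaf $s$. Then $\Psi=\Psi^\circ-\mathcal H[v]$, where $\Psi^\circ$ is built in the same way with $P=r_0$ at the leaves.

*Part (a).* The $\theta_s$ are nonnegative and sum to one. Each profile, composed with $r$ or $r'$, has gradient $O(1/\lambda_j)$ and Hessian $O(1/\lambda_j^2)$. Let $a_j$ and $a_j'$ be the suprema of $\sum_s\|\nabla\theta_s\|$ and $\sum_s\|\nabla^2\theta_s\|$ at height $j$. Then $a_0=a_0'=0$ and

$$a_j\le a_{j-1}+C/\lambda_j,\qquad a_j'\le a_{j-1}'+Ca_{j-1}/\lambda_j+C/\lambda_j^2.$$

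Both sequences are bounded. Since $\zeta$ is radial in form and compactly supported, it and its first two derivatives are bounded independently of $n$. This gives (a).

*Part (b), size and smoothness.* By induction, $0\le\tilde P_A\le\tilde P_B\le D_j$ and $0\le P\le D_j$. Hence $\Psi(0)-\inf\Psi\le D_\ell\le CS$.

The terms $\lambda_jG_A\phi(r)$, $\lambda_jG_B\phi(r')$ and $\lambda_j\omega(r)$ have gradient $O(1)$ and Hessian $O(1/\lambda_j)$. Let $p_j$ and $p_j'$ be the suprema of $\|\nabla P\|$ and $\|\nabla^2P\|$ at height $j$. Since (10) takes a convex combination of $\tilde P_A$ and $\tilde P_B$,

$$p_j\le p_{j-1}+C+\frac{C2^j}{\lambda_j},\qquad p_j'\le p_{j-1}'+\frac{C(1+p_{j-1})}{\lambda_j}+\frac{C2^j}{\lambda_j^2}.$$

So $p_j\le C(4/3)^j$ and $p_j'\le p_{j-1}'+C(8/9)^j$. Therefore $\Psi$ is $C$-smooth.

*Part (b), gradient.* We prove by induction on the height that, for every constant $a\ge0$,

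$$\|\nabla(V_j-P-aG)(x)\|<1/4\quad\Longrightarrow\quad G(x)=1.\tag{11}$$

At height zero, if $\|z\|\ge r_0/4$, then $G$ vanishes near $z$ and the gradient has norm at least $r_0/4-2C_\psi=3$. Otherwise the gradient is $z-v$ times a number that is at least one. So $\|z-v\|<1/4$ and $G=1$.

At height $j\ge1$, differentiate along the unit direction of $y_j-\lambda_ju$ in the block $y_j$, when $r>0$. The term $V_j$ contributes at least $r-1$. The profiles are nonincreasing and $\tilde P_B\ge\tilde P_A$, so the derivative is at least

$$r-1+|\omega'(r)|+(1-\psi(r))\,G_A\,|\phi'(r)|.\tag{12}$$

Likewise, when $r'>0$, the corresponding derivative in the block $y_j'$ is at least

$$r'-1+\psi(r)\,G_B\,|\phi'(r')|.\tag{13}$$

Note that $t-1+|\phi'(t)|\ge1$ for all $t\ge1/4$.

Suppose the gradient has norm below $1/4$. The term $|\omega'|$ in (12) excludes $r\in[1/4,1/2]$. If $r>1/2$, the gradient in the lower variables is that of $V_{j-1}-P_A-\lambda_j\phi(r)G_A$. Then $G_A=1$ by induction, and (12) is at least one, a contradiction. So $r<1/4$ and $\psi(r)=1$.

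The gradient in the lower variables is now that of $V_{j-1}-P_B-\lambda_j\phi(r')G_B$. Hence $G_B=1$, and (13) forces $r'<1/4$. This proves (11). Taking $a=0$ at height $\ell$ completes (b).

*Part (c).* Descend from the root to leaf $s$. Suppose that at the current node the leaf lies in $A$. Neither $u$ nor the last key of $A$ is hit, so $\psi(r)=\omega(r)=G_A=0$. Thus $P=P_A$, and all leaves of $B$ have weight zero.

Suppose instead that the leaf lies in $B$. Then $G_B=0$. Apart from $P_B$, every remaining quantity in the formula for $P$ depends only on $u$ and the keys of $A$, which precede $v_s$.

At leaf $s$ itself, the construction of $\Psi^\circ$ uses the constant $r_0$. This proves (c). ∎

#### 3) Proof of Lemma 3

Discard the measurements that are not new, and orthonormalize the others separately for each $a$. The $k$-th observation becomes $\langle v,u_k\rangle$ plus fresh $\mathcal N(0,\nu^2/n)$ noise, where $u_k$ is a unit vector determined by the past. Pad with $u_k=0$ to reach $\lfloor n\nu^2/64\rfloor$ observations.

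The posterior of $v$ is $\mathcal N(\hat v_k,\Sigma_k)$, where $\hat v_0=0$, $\Sigma_0=I/n$ and

$$\hat v_k=\hat v_{k-1}+\varepsilon_kh_k,\qquad\Sigma_k=\Sigma_{k-1}-h_kh_k^\top,\qquad h_k=\frac{\Sigma_{k-1}u_k}{\sqrt{u_k^\top\Sigma_{k-1}u_k+\nu^2/n}}.$$

Here $\varepsilon_k$ is standard normal given the past. We have $\|h_k\|^2\le1/(n\nu^2)$. Hence $\Gamma=\sum_kh_kh_k^\top$ satisfies $\Gamma\preceq I/n$ and $\operatorname{tr}\Gamma\le1/64$.

Let $\hat v$ be the final posterior mean. For each fixed $w$, the exponential martingale gives $\mathbb E\exp(\langle w,\hat v\rangle-\frac12w^\top\Gamma w)=1$. Integrating over $w\sim\mathcal N(0,nI)$ yields

$$1=\mathbb E\,\frac{\exp\big(\frac12\hat v^\top(\Gamma+I/n)^{-1}\hat v\big)}{\det(I+n\Gamma)^{1/2}}\ \ge\ e^{-n/128}\,\mathbb E\,e^{n\|\hat v\|^2/4}.$$

So $\mathbb P(\|\hat v\|>1/4)\le e^{-n/128}$. Also $\mathbb P(\|v\|<3/4)\le e^{-cn}$.

Outside these two events, $\|z-v\|<1/2$ implies $z\neq0$ and $\langle z/\|z\|,v\rangle\ge\sqrt5/4>1/2$. It therefore implies $\langle z/\|z\|,v-\hat v\rangle>1/4$. Given the observations, this inner product is a centered Gaussian of variance at most $1/n$. It exceeds $1/4$ with probability at most $e^{-n/32}$. ∎

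#### 4) Proof of Lemma 4

Condition on the start of stage $s$, as in Appendix B. Run the protocol with the stage-$s$ answers, ignoring all hits. Stop at the end of the protocol, or just before the first upload that would exceed either $R$ uploads or the energy limit $\mathcal E=10mRd\gamma$. Let $\mathbb P$ be the joint law of $v_s$, the sample components $\xi_s$, and the channel outputs of this run. These variables determine all queries and transmissions. Let $\mathcal A$ be the event that some query of the run hits $v_s$. If the stage is short, then $\mathcal A$ occurs.

Suppose $R\ge1$ and put $p=\min\{1,C_1mR\gamma\}$. For $\mathcal M\subseteq\{1,\dots,m\}$, let $\mathbb P_{\mathcal M}$ be the law of the same run over the channel

$$Y^t=\frac1p\sum_{i\in\mathcal M}X_i^t+\sum_{i>m}X_i^t+Z^t.$$

The chain rule for KL divergence gives

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{\mathcal M})=\frac12\,\mathbb E_{\mathbb P}\sum_t\Big\|\sum_{i\le m}\Big(1-\frac{\mathbb 1\{i\in\mathcal M\}}p\Big)X_i^t\Big\|^2.$$

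The expectation is under $\mathbb P$, which does not depend on $\mathcal M$. Put each $i\le m$ in $\mathcal M$ independently with probability $p$. The cross terms then average to zero, however the signals are correlated, and so

$$\mathbb E_{\mathcal M}\,\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{\mathcal M})\le\frac{(1-p)\,\mathcal E}{2p}\le\frac{5d}{C_1}.$$

Two applications of Markov's inequality give a fixed set $\mathcal M$ with

$$|\mathcal M|\le2pm=M_R,\qquad\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{\mathcal M})\le15d/C_1\le30n/C_1.$$

If $R<1$ there is no upload, and the same bounds hold with $\mathcal M=\emptyset$ and $\mathbb P_{\mathcal M}=\mathbb P$.

To bound $\mathbb P_{\mathcal M}(\mathcal A)$, remove the energy limit, which can only add queries. Fix a device $i$. The answers given to devices $m+1,\dots,N$ do not involve $v_s$. Hence the channel outputs and all queries of device $i$ can be generated from independent noise and the measurements of the devices in $\mathcal M\cup\{i\}$. These devices make at most $(1+M_R)q_R\le n\nu^2/64$ new measurements. By Lemma 3, each query of device $i$ hits $v_s$ with probability at most $3e^{-cn}$. A union bound and (7) give $\mathbb P_{\mathcal M}(\mathcal A)\le e^{-cn/2}$.

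Finally, the data-processing inequality gives

$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{\mathcal M})+\log2}{\log(1/\mathbb P_{\mathcal M}(\mathcal A))}\le\frac{60}{cC_1}+\frac{2\log2}{cn}\le\frac1{10},$$

when $C_1$, and then $C_0$, are large enough. ∎
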